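# One Controller for All Delays: Finite Memory in Games under Delayed Control vs. Delay Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fränzle, Winter, and Zimmermann showed how to decide whether controller surely wins an ω-regular game under every constant delay, using a separate strategy for each delay. We prove that she then has a single finite-state strategy that wins under all delays. The delays may even vary over time without bound, as long as observations arrive in order and none is lost. The size of the strategy is exponential in that of a deterministic parity automaton for the game, and an exponential blowup is unavoidable.

The construction uses that controller observes her own past actions. Player $I$ in the equivalent delay game reads only the letters of her opponent, and this separates the two models. If she wins for every lookahead, then a number of states linear in the lookahead is sufficient and sometimes necessary. Whether one finite-state strategy of hers wins for every lookahead is undecidable, and in fact $\Sigma^0_2$-complete.

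## 1 Introduction

Reactive synthesis turns a specification into a two-player game of infinite duration and a winning strategy into a controller. For the second step to yield a device, the strategy should be computed by a finite transducer. In delay-free games with ω-regular winning conditions, this is always possible.

Now suppose that the device is connected to its plant by a network. The latency may be unknown when the device is built, and it may change during operation. It is then of limited use to know that every latency admits some controller. One needs one controller that is correct for all latencies. Such a controller cannot store the commands that are in transit, and it cannot even count them. We ask whether it exists nevertheless.

**Games under Delayed Control.** In the model of Chen et al. [2], controller chooses each action from a play prefix that lacks the last $\delta$ moves. Recording her pending actions in a queue yields a delay-free game, and thereby a strategy whose number of states is exponential in $\delta$.

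Fränzle, Winter, and Zimmermann [5] (see also [4]) settled the complexity of deciding whether controller wins under every delay. The problem is PSpace-complete for safety conditions and ExpTime-complete for parity conditions. Here, the strategy is chosen after the delay, and its memory is not restricted.

**Delay Games.** In a delay game [8], Player $I$ has to stay $k$ letters ahead of Player $O$. Holtmann, Kaiser, and Thomas [7] and Klein and Zimmermann [10] solved ω-regular delay games by replacing long blocks of letters with their effect on an automaton. The main result of [5] is that controller wins under delay $2k$ exactly if Player $I$ wins an associated delay game with lookahead $k$.

Two further papers are closest to our question. Klein and Zimmermann [9] studied strategies that win for every evolution of the lookahead. For Borel conditions, they proved that Player $I$ has such a strategy if she wins for each evolution separately. These strategies have access to the whole history, including that of the lookahead, and their memory is unrestricted. Winter and Zimmermann [13] studied finite-state strategies of Player $O$ for a fixed lookahead $k$. If he reads one letter at a time, he may need a number of states exponential in $k$.

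**Our Contributions.** Throughout, winning conditions are ω-regular, strategies are deterministic, and winning means sure winning.

We first show that the quantifiers over delays and strategies can be swapped using only finite memory (Theorem 1). Suppose controller wins under every constant delay. Then one transducer of exponential size wins under every pattern of delays that neither loses nor reorders observations. It can be computed in exponential time, and exponential size is necessary (Theorem 2). For safety conditions, the swap follows from compactness (Remark 1), but this argument fails already for reachability.

The transducer plays a periodic word and waits until a break in the period comes back through the delay. So it uses that a play prefix contains her own actions. A strategy of Player $I$ does not receive her own letters. This is usually considered immaterial, since she can recompute them. With finite memory it matters, as we show for conditions that she wins for every lookahead:

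- For lookahead $k$, a number of states linear in $k$ suffices. It is necessary for a fixed reachability condition (Theorem 3).
- It is $\Sigma^0_2$-complete whether one transducer wins for every lookahead, and likewise whether the required number of states is bounded (Theorem 4).
- The required number of states can tend to infinity more slowly than any given computable, nondecreasing, unbounded function (Theorem 5).

Thus, on the same instances, the question "does one finite-state strategy win for all delays?" always has a positive answer for controller and is undecidable for Player $I$.

## 2 Preliminaries

For words $x,y$ of equal (finite or infinite) length, $\binom{x}{y}$ is the word of pairs $(x_t,y_t)$. Positions are counted from $0$. A nonempty finite word is *primitive* if it is not a power of a shorter word. Every nonempty word is a power of a unique primitive word, its *root*. If $\rho$ is primitive, then every suffix of $\rho^\omega$ has least period $|\rho|$.

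### 2.1 Games under Delayed Control

A game $\mathcal G$ is played on a finite deterministic arena by controller (she) and environment (he). In round $t=0,1,2,\dots$, she picks an action $x_t\in\Sigma_c$ and then he picks an action $y_t\in\Sigma_e$. Following [5], let $L(\mathcal G)$ be the set of outcomes $\binom xy$ whose induced play is won by controller.

Under *delay* $2k$, her action $x_t$ is a function of the rounds $0,\dots,t-k-1$. In particular, $x_0\cdots x_k$ is fixed in advance. She *wins under delay* $2k$ if some such strategy yields an outcome in $L(\mathcal G)$ for every $y\in\Sigma_e^\omega$. She then also wins under every smaller delay.

These notions depend only on $L(\mathcal G)$. Conversely, every $W\subseteq(\Sigma_c\times\Sigma_e)^\omega$ is of this form, using an arena that records the last action [5]. We therefore call $W$ a *specification* and speak of winning $W$.

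### 2.2 Delay Games

In the delay game $\Gamma_k(L)$, Player $I$ (she) starts by picking $k+1$ letters from $\Sigma_c$. Afterwards, Player $O$ (he) and Player $I$ alternately pick one letter from $\Sigma_e$ and $\Sigma_c$, respectively. Player $O$ wins if the outcome is in $L$. A strategy of Player $I$ is a function of the letters picked by Player $O$ so far.

Controller wins $W$ under delay $2k$ if and only if Player $I$ wins $\Gamma_k(\overline W)$, where $\overline W$ is the complement of $W$ [5, Lemma 1].

### 2.3 ω-Automata and Transducers

An ω-regular specification is given by a deterministic parity automaton $\mathcal A$ with state set $Q$, initial state $q_0$, and coloring $\Omega\colon Q\to\mathbb N$. A run is accepting if the largest color seen infinitely often is even. Given an arena and such an automaton for its winning condition, a product construction yields one of polynomial size for $L(\mathcal G)$.

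We use that the winner of a finite parity game has a positional winning strategy [3]. For $N$ vertices and $d$ colors, it can be computed in time $N^{O(d)}$ [6].

A *transducer* $\mathcal T=(M,m_0,\mathrm{out},\mathrm{wr},\mathrm{rd})$ consists of a finite set $M$ of states, an initial state $m_0$, and functions
$$\mathrm{out}\colon M\to\Sigma_c,\qquad \mathrm{wr}\colon M\to M,\qquad \mathrm{rd}\colon M\times\Sigma_c\times\Sigma_e\to M.$$
A *schedule* is a word $s\in\{\mathsf w,\mathsf r\}^\omega$ with infinitely many $\mathsf r$ in which no prefix has more $\mathsf r$ than $\mathsf w$. Given $s$ and $y\in\Sigma_e^\omega$, the transducer processes $s$ from left to right. If its current state is $m$, then:

- at occurrence number $t$ of $\mathsf w$, it *writes* $x_t=\mathrm{out}(m)$ and moves to $\mathrm{wr}(m)$;
- at occurrence number $t$ of $\mathsf r$, it *reads* round $t$ and moves to $\mathrm{rd}(m,x_t,y_t)$.

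It *wins $W$ under $s$* if $\binom xy\in W$ for every $y$. The *pending word* at a given moment consists of the letters of $x$ that have been written but not read.

Schedules describe all patterns of delay in which every round is eventually observed, in the right order. The constant delay $2k$ is the schedule
$$s_k=\mathsf w^{k+1}(\mathsf r\mathsf w)^\omega .$$
Under $s_k$, a transducer reads play prefixes and so implements a strategy of controller. It is *echo-free* if $\mathrm{rd}$ ignores its argument from $\Sigma_c$. An echo-free transducer reads only the letters of the opponent, so it implements a strategy of Player $I$ in $\Gamma_k(\overline W)$.

Let $\mathrm{mem}_c(W,k)$ be the least number of states of a transducer winning $W$ under $s_k$, or $\infty$ if there is none. Define $\mathrm{mem}_I(W,k)$ in the same way for echo-free transducers. If $W$ is ω-regular and controller wins under delay $2k$, then both numbers are finite. Indeed, it suffices to store the state of $\mathcal A$ and the pending word, and to play positionally in the resulting parity game.

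**Example 1.** Let $\Sigma_c=\{0,1,\bot\}$ and $\Sigma_e=\{0,1\}$. The reachability specification $W_{\mathrm{relay}}$ requires that $x$ has at least two letters other than $\bot$, and that the first two such positions $t_1<t_2$ satisfy
$$x_{t_1}=y_0\qquad\text{and}\qquad x_{t_2}=y_{t_1}.$$
A transducer with six states wins under every schedule. It writes $\bot$ until it has read $y_0$, and then writes $y_0$ once. Next, it writes $\bot$ until it reads a round $t$ with $x_t\ne\bot$. From then on, it writes $y_t$.

## 3 From Games under Delayed Control to Loop Games and Back

In Example 1, controller sends a letter and idles until it returns. A general specification offers neither an idle action nor a marker. We use periodic words for idling and changes of the period as markers. The difficulty is that a strategy may have to make progress while its output remains periodic, so that no marker ever returns.

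We handle this with an intermediate delay-free game. It is a variant of the abstract games of [7, 10] in which the pending block is required to be idempotent. This makes its length irrelevant.

Fix an automaton $\mathcal A$ for $W$ with $n$ states and with set of colors $C=\Omega(Q)$, and let $d=|C|$. The *profile* $h(z)$ of $z\in\Sigma_c^+$ is the set of triples $(q,c,q')$ for which there is a $z'\in\Sigma_e^{|z|}$ such that the run on $\binom{z}{z'}$ from $q$ ends in $q'$, and $c$ is the largest color of a state it enters. Put $h(\varepsilon)=\{(q,\min C,q)\mid q\in Q\}$. With the product
$$X\cdot Y=\{(q,\max(c,c'),q'')\mid (q,c,q')\in X,\ (q',c',q'')\in Y\},$$
the map $h$ is a morphism into a monoid of size $H=2^{n^2d}$.

A nonempty word can be shortened without changing its profile if two of its nonempty prefixes have the same profile. So we can fix a set $U$ containing, for each element of $h(\Sigma_c^+)$, exactly one nonempty word of length at most $H$ with that profile.

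The next lemma is a form of a standard fact on powers of Boolean matrices.

**Lemma 1.** *Let $E=(nd)^2\cdot(nd)!$. Then $h(z^E)$ is idempotent for every $z\in\Sigma_c^+$.*

*Proof.* Let $p=nd$ and $F=p!$. Consider the graph on $Q\times C$ with an edge from $(q,c)$ to $(q',\max(c,c'))$ whenever $(q,c',q')\in h(z)$. Then $(q,c,q')\in h(z^j)$ if and only if there is a path of length $j$ from $(q,\min C)$ to $(q',c)$.

A path of length at least $E=p^2F$ has $pF$ consecutive segments of length $p$. Each contains a cycle of length at most $p$, so $F$ of these cycles have the same length $\ell$, which divides $F$. Deleting $F/\ell$ of them shortens the path by $F$, and duplicating $F/\ell$ of them lengthens it by $F$. Hence $h(z^j)=h(z^{j+F})$ for all $j\ge E$. Since $F$ divides $E$, we obtain $h(z^E)=h(z^{2E})$. ∎

For each $z\in U$ with idempotent profile, let $\rho$ be the root of $z$ and call $\rho^E$ a *loop*. Let $V$ be the set of loops. If $z=\rho^j$, then Lemma 1 gives $h(\rho^E)=h(\rho^E)^j=h(z)^E=h(z)$. So loops have idempotent profiles, and every idempotent in $h(\Sigma_c^+)$ is the profile of a loop.

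Using the same exponent for all loops has the following consequence:
$$\text{if } v,v'\in V \text{ and } u(v')^\omega=v^\omega \text{ for some word } u,\text{ then } |v|=|v'|. \tag{1}$$
Indeed, $(v')^\omega$ is then a suffix of $v^\omega$, so its least period is equal to both $|v'|/E$ and $|v|/E$.

**Transformation 1.** A *plan* is a pair $(u,v')\in U\times V$ with $h(uv')=h(u)$. The *loop game* of $\mathcal A$ has the positions $Q\times(V\cup\{\varepsilon\})$ and starts in $(q_0,\varepsilon)$. In position $(q,v)$:

1. controller picks a plan $(u,v')$;
2. environment picks a triple $(q,c,q')\in h(vu)$;
3. the color $c$ is emitted and the play continues in $(q',v')$.

Controller wins if the largest color emitted infinitely often is even.

Both players can always move. The loop game is a parity game with $d$ colors whose size is polynomial in $n$ and $H$.

**Lemma 2.** *If controller wins $W$ under every delay, then she wins the loop game.*

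*Proof.* By Ramsey's theorem, there is an $R$ such that every word in $\Sigma_c^R$ has a prefix $z_0z_1z_2$ with $z_1,z_2$ nonempty and $h(z_1)=h(z_2)=h(z_1z_2)$. This common profile is idempotent. Let $k=2R$ and let $\tau$ be a winning strategy under delay $2k$.

While playing the loop game, controller builds a play consistent with $\tau$. In position $(q,v)$, she maintains the following invariant:

- Letters $y_0\cdots y_{t-1}$ have been fixed, so that $\tau$ determines $x_0\cdots x_{t+k}$.
- The automaton $\mathcal A$ is in state $q$ after the first $t$ rounds.
- The word $x_t\cdots x_{t+k}$ has a prefix $z$ with $|z|\le R$ and $h(z)=h(v)$.

Initially, this holds with $t=0$ and $z=\varepsilon$.

Let $z_0z_1z_2$ be a prefix, as above, of the $R$ letters following $z$. Controller picks $(u,v')\in U\times V$ with $h(u)=h(z_0z_1)$ and $h(v')=h(z_1)$. This is a plan, as $h(z_1)$ is idempotent. Environment answers with some $(q,c,q')\in h(vu)=h(zz_0z_1)$. She extends $y$ by a word of length $|zz_0z_1|$ witnessing this triple. The invariant now holds for $(q',v')$, with $z_2$ in the role of $z$.

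The resulting infinite play is consistent with $\tau$, so its run is accepting. The emitted colors are the maxima of consecutive nonempty segments of this run. Thus controller wins the loop game. ∎

For the way back, fix a positional strategy $\sigma$ of controller in the loop game. Consider a position $(q,v)$ with $\sigma(q,v)=(u,v')$. We call it

- *initial* if $v=\varepsilon$,
- *silent* if $v\neq\varepsilon$ and $u(v')^\omega=v^\omega$, and
- *audible* otherwise.

For an audible position, let $j$ be the length of the longest common prefix of $u(v')^\omega$ and $v^\omega$, and let $\hat u=u(v')^{|v|}$. After their first $|u|$ letters, both infinite words have period $|v||v'|$. As they differ, we have $j<|u|+|v||v'|=|\hat u|$. Also, $h(\hat u)=h(u)$, since $(u,v')$ is a plan.

**Transformation 2.** The transducer $\mathcal T_\sigma$ stores a position of the loop game, the state of $\mathcal A$ after the rounds read so far, a nonempty *buffer* $\beta\in\Sigma_c^+$, a *refill word* $\gamma\in V$, a counter, and one control bit. To write, it removes the first letter of $\beta$ and outputs it. If this empties the buffer, it sets $\beta:=\gamma$.

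Reading is organized in *phases*. The first phase has position $(q_0,\varepsilon)$. A phase with position $(q,v)$ and $\sigma(q,v)=(u,v')$ proceeds as follows.

- *Initial.* Set $\beta:=u$ and $\gamma:=v'$. The phase ends after $|u|$ reads.
- *Audible.* Set $\beta:=\beta\hat u$ and $\gamma:=v'$. Compare the letters of $x$ read in this phase with $v^\omega$, counting modulo $|v|$. The phase ends $|\hat u|-j-1$ reads after the first mismatch.
- *Silent.* The phase ends after $|vu|$ reads. At its end, set $\gamma:=v'$ and replace $\beta$ by the nonempty suffix of $v'$ whose length is congruent to $|\beta|+|u|$ modulo $|v'|$.

The transition that ends a phase also starts the next one. Its position is $(q',v')$, where $q'$ is the current state of $\mathcal A$.

**Lemma 3.** *The transducer $\mathcal T_\sigma$ has $2^{O(n^2d)}$ states. If $\sigma$ is winning, then $\mathcal T_\sigma$ wins $W$ under every schedule.*

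*Proof.* Fix a schedule and a word $y$. At any moment, let $P$ be the pending word and let $B$ consist of the letters of $x$ read in the current phase. Neither word is stored by the transducer. Inside a phase, the concatenation $BP\beta$ changes only when a refill appends $\gamma$ to it.

We show by induction that each phase, with position $(q,v)$ and plan $(u,v')$, ends, and that at its end
$$h(B)=h(vu),\qquad \gamma=v',\qquad \beta\text{ is a nonempty suffix of }v',\qquad P\beta\in (v')^+. \tag{2}$$
For every phase but the first, the induction hypothesis says that just before it starts we have $\gamma=v$, the buffer is a suffix of $v$, and $P\beta=v^a$ for some $a\ge1$.

*Initial phase.* Throughout the phase, $BP\beta\in u(v')^*$. It ends with $B=u$. All of $u$ has then been written, so the buffer has been refilled and (2) holds.

*Audible phase.* Throughout the phase, $BP\beta\in v^a\hat u(v')^*$. The word $v^a\hat u(v')^\omega=v^au(v')^\omega$ agrees with $v^\omega$ on exactly its first $a|v|+j$ letters before the first mismatch. So this mismatch is found at the $(a|v|+j+1)$-th read, and the phase ends with $B=v^a\hat u$. As $h(v)$ is idempotent and $a\geq 1$, we get $h(B)=h(v)h(\hat u)=h(vu)$. The remaining claims follow as in the initial phase.

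*Silent phase.* Throughout the phase, $BP\beta\in v^+$. Since $v^\omega=vu(v')^\omega$, the phase ends with $B=vu$, and $P$ is then a prefix of $(v')^\omega$. By (1), we have $|v|=|v'|$, so $|u|+|P|+|\beta|$ is divisible by $|v'|$ before the buffer is replaced. After the replacement, $|P|+|\beta|$ is divisible by $|v'|$ and $\beta$ is a nonempty suffix of $v'$. Hence $P\beta\in(v')^+$, and (2) holds.

Now suppose that, during a phase, the run of $\mathcal A$ leads from $q$ to $q'$ and the largest color entered is $c$. Then $(q,c,q')\in h(B)=h(vu)$, which is a legal answer of environment in the loop game. So the phases form a play consistent with $\sigma$, whose colors are the maxima of consecutive nonempty segments of the run on $\binom xy$. If $\sigma$ is winning, this run is accepting.

It remains to count states. There are at most $n(H+1)$ positions. Given the position, $\gamma$ is $v$ or $v'$, and $\beta$ is a suffix of $u$, $v$, $v'$, or $v\hat u$. The lengths of these words and the value of the counter are at most $H+HE+(HE)^2$. So the number of states is polynomial in $n$, $H$, and $E$. Finally, $d\le n$ gives $E=2^{O(n^2d)}$. ∎

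## 4 Results

We now determine what Lemmas 2 and 3 imply for the two delayed players, beginning with controller.

### 4.1 Controller's View

**Theorem 1.** *Let $W$ be recognized by a deterministic parity automaton with $n$ states and $d$ colors. The following are equivalent:*

1. *Controller wins $W$ under every constant delay.*
2. *Some transducer wins $W$ under every $s_k$.*
3. *Some transducer with $2^{O(n^2d)}$ states wins $W$ under every schedule.*

*If they hold, then a transducer as in Item 3 can be computed in exponential time.*

*Proof.* Clearly, Item 3 implies Item 2, which implies Item 1. If Item 1 holds, then controller wins the loop game by Lemma 2. She has a positional winning strategy $\sigma$, and $\mathcal T_\sigma$ is as required by Lemma 3.

The set $U$ is found by a breadth-first search through the profiles. Building the loop game, solving it, and building $\mathcal T_\sigma$ each take exponential time. ∎

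So the problem proved ExpTime-complete in [5] coincides with the apparently more demanding problem of synthesizing one finite-state controller for unknown and varying delays. Furthermore, the memory of controller never has to grow without bound.

**Corollary 1.** *For every ω-regular $W$ there is an $N$ such that $\mathrm{mem}_c(W,k)\le N$ whenever controller wins $W$ under delay $2k$.*

*Proof.* By monotonicity, she wins under all delays or under finitely many. In the first case, apply Theorem 1. In the second, take the maximum of finitely many finite values. ∎

**Remark 1.** If $W$ is an ω-regular safety condition, then controller does not need to read at all. The argument is essentially the one for reachability delay games in [10]. If she wins under delay $2k$, then her first $k+1$ letters are safe against all answers. If this holds for every $k$, König's lemma gives an $x$ with $\binom xy\in W$ for all $y$. The set of such $x$ is ω-regular, so it contains an ultimately periodic word. In Example 1, no such $x$ exists.

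Exponential size is necessary even in this simple case. Recall that a transducer also has to produce the initial letters $x_0\cdots x_k$.

**Theorem 2.** *For every $n>1$, there is a specification $W_n$, recognized by a deterministic safety automaton with $O(n)$ states, such that controller wins $W_n$ under every delay and $\mathrm{mem}_c(W_n,k)\ge2^{n-1}$ for all $k\ge 2^{n-1}$.*

*Proof.* Let $\Sigma_c=\Sigma_e=\{1,\dots,n\}$. For $j<n$, call a word *$j$-good* if its letters that are at least $j$ are alternately equal to $j$ and larger than $j$, starting with $j$. Let $W_n$ require that $y_0=n$ or that $x$ is $y_0$-good. An automaton checks this by storing $y_0$ and one bit.

Let a finite or infinite word be $j$-good for all $j<n$. By induction on $j\le n$, its letter at position $t$ is at least $j$ if and only if $2^{j-1}$ divides $t+1$. Conversely, the infinite word defined by this rule is $j$-good for all $j<n$. Playing it wins under every delay.

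Now let a transducer win under $s_k$ with $k\ge2^{n-1}$. It writes $x_0\cdots x_k$ before reading $y_0$, so this word is $j$-good for all $j<n$. Hence the first letter $n$ is at position $2^{n-1}-1$. The states $\mathrm{wr}^t(m_0)$ for $t<2^{n-1}$ are pairwise distinct, as they need different numbers of applications of $\mathrm{wr}$ to first reach a state with output $n$. ∎

### 4.2 Player $I$'s View

Player $I$ does not see a break in her period come back. If she knows the lookahead, she can use a counter instead, and in general she has to.

**Theorem 3.**

1. *Let $W$ be recognized by a deterministic parity automaton with $n$ states and $d$ colors. If Player $I$ wins $\Gamma_k(\overline W)$ for every $k$, then $\mathrm{mem}_I(W,k)\le(k+1)\cdot2^{O(n^2d)}$ for every $k$.*
2. *For every $k$, we have $\mathrm{mem}_I(W_{\mathrm{relay}},k)\ge k+1$, whereas $\mathrm{mem}_c(W_{\mathrm{relay}},k)\le6$.*

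*Proof.* 1. Controller wins $W$ under every delay, so there is a winning $\mathcal T_\sigma$. We show that, under $s_k$, it can predict the letters of $x$ that it reads. In the initial phase they form the word $u$, and in a silent phase the word $vu$.

An audible phase starts directly after a read, when $|P|=k$. The word read in it is $v^a\hat u$, where $a|v|=k+|\beta|$ and $\beta$ is the buffer before $\hat u$ is appended. So its length is known when the phase starts.

Add a counter holding the number of reads left in the current phase. Its value is at most $k+2^{O(n^2d)}$. Together with the position, it determines the next letter of $x$ to be read. Using this prediction in place of the input makes the transducer echo-free.

2. The bound on $\mathrm{mem}_c$ is Example 1. Let an echo-free transducer win under $s_k$, and let $t_1<t_2$ be the first two positions at which it does not write $\bot$ against $y=0^\omega$. We have $t_1>k$, as otherwise flipping $y_0$ would defeat it. We have $t_2>t_1+k$, as otherwise flipping $y_{t_1}$ would defeat it.

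Let $m_t$ be the state in which $x_t$ is written. As the transducer is echo-free and $y$ is constant, there is a function $f$ with $m_{t+1}=f(m_t)$ for all $t\ge k$. For $t_1<t\le t_2$, the state $m_t$ needs exactly $t_2-t$ applications of $f$ to first reach a state with output other than $\bot$. So these $t_2-t_1\ge k+1$ states are distinct. ∎

## 5 Refining the Separation: Bounded Memory Is Undecidable for Player $I$

Theorem 3 raises the question for which specifications Player $I$ can do without a growing counter. We show that no algorithm answers it.

The idea is to force a small echo-free transducer to copy every letter that Player $O$ repeats for long enough. The lookahead then acts as a queue, in which Player $O$ runs a Turing machine on an input chosen by the transducer. He may cheat by dropping entries of the queue, but only finitely often. This last argument is familiar from undecidability proofs for lossy channel systems and lossy counter machines [1, 11].

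Let $\mathcal M$ be a deterministic Turing machine with a one-way infinite tape whose head never leaves the tape. It takes inputs $m\in\mathbb N$ in unary. Configurations using the first $\ell$ cells are encoded as usual by words of length $\ell$ over an alphabet $\Theta$. For $m<\ell$, let $\mathrm{init}_\ell(m)$ be the initial configuration of length $\ell$ on input $m$.

We write $c\vdash c'$ if $c$ and $c'$ have the same length and $c'$ is the successor of $c$. Halting configurations have no successor. We say that $\mathcal M$ *halts on $m$ within width $\ell$* if $m<\ell$ and $\mathrm{init}_\ell(m)\vdash^*c$ for a halting $c$. This property is preserved when $\ell$ increases.

**Transformation 3.** Let $\#$ and $\circ$ be fresh symbols, and let
$$\Sigma_e=(\Theta\cup\{\#,\circ\})\times\{0,1\},\qquad \Sigma_c=\Sigma_e\times\{0,1\}.$$
The first component of a letter in $\Sigma_e$ is its *symbol*. The two components of a letter in $\Sigma_c$ are its *copy* and its *flag*.

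Given an outcome $\binom xy$, cut $y$ into maximal constant segments, called *messages*. Suppose there are infinitely many, starting at positions $t_0<t_1<\cdots$. Let $b_i=y_{t_i}$, and call $(a_i,\varphi_i)=x_{t_i}$ the $i$-th *sample*. The *transcript* is the infinite word whose $i$-th letter is
$$(\text{symbol of }a_i,\ \varphi_i,\ \text{symbol of }b_i).$$
We call its three tracks *top*, *flags*, and *bottom*. A *separator* is a letter $(\#,\varphi,\#)$ with arbitrary $\varphi$. A *row* is a word of some length $\ell\ge1$ of one of the following kinds.

| kind | top | flags | bottom |
|---|---|---|---|
| start | $\circ^\ell$ | begin with $1^m0$, for some $m<\ell$ | $\mathrm{init}_\ell(m)$ |
| step | a configuration $c$ | arbitrary | $c'$ with $c\vdash c'$ |
| reset | a halting configuration | arbitrary | $\circ^\ell$ |

The specification $W_{\mathcal M}$ contains the outcomes that satisfy *none* of the following conditions.

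- **(O1)** The word $y$ ends in $b^\omega$ for some $b$, and infinitely many $x_t$ have a copy other than $b$.
- **(O2)** There are infinitely many messages, only finitely many of them have symbol $\#$, and infinitely many $x_t$ have flag $1$.
- **(O3)** There are infinitely many messages, $a_i\ne a_{i+1}$ for all but finitely many $i$, and some suffix of the transcript is an alternating sequence of separators and rows containing infinitely many start rows.

The rows of each kind form a regular language, and a message starts at $t$ exactly if $t=0$ or $y_t\neq y_{t-1}$. Hence the three conditions are definable in monadic second-order logic. So $W_{\mathcal M}$ is ω-regular, and a deterministic parity automaton for it can be computed from $\mathcal M$ [6].

For $m\in\mathbb N$, define an echo-free transducer $\mathcal T_m$ with $|\Sigma_e|(m+2)$ states. It stores the last letter of $y$ it has read and a counter in $\{0,\dots,m+1\}$, both initialized arbitrarily. The counter changes only when the letter read differs from the stored one. It is then reset to $0$ if the new symbol is $\#$, and otherwise incremented unless it is already $m+1$. The transducer writes the stored letter as its copy, with flag $1$ if and only if the counter is at most $m$. Writing does not change its state.

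**Lemma 4.** *If $\mathcal T_m$ does not win $W_{\mathcal M}$ under $s_k$, then $\mathcal M$ halts on $m$ within width $k$.*

*Proof.* By construction, no outcome of $\mathcal T_m$ satisfies (O1) or (O2). So consider one that satisfies (O3).

For $i>k$, let $\pi(i)$ be the index of the message containing position $t_i-k-1$. This is the last position read before $x_{t_i}$ is written, so $a_i=b_{\pi(i)}$. Since messages are nonempty,
$$1\le i-\pi(i)\le k+1 .$$
The function $\pi$ is nondecreasing. For large $i$ it is strictly increasing, because $a_i\ne a_{i+1}$. Thus $i-\pi(i)$ is eventually nonincreasing, and therefore eventually equal to a constant $g$ with $1\le g\le k+1$. From now on, we consider only sufficiently large indices.

The top symbol at index $i+g$ equals the bottom symbol at index $i$. On both tracks, $\#$ occurs exactly at the separators. So $i$ is the index of a separator if and only if $i+g$ is. Consequently, every row has length at most $g-1\le k$. Moreover, shifting the indices of a row by $g$ yields a row of the same length, which we call its *heir*. The bottom of a row is the top of its heir.

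There are infinitely many start rows, so two of them begin at indices that are congruent modulo $g$. The later one is then an iterated heir of the earlier one. Let the earlier one occupy the indices $i+1,\dots,i+\ell$. Message $i-g$ has symbol $\#$, and the next $\ell$ messages have symbol $\circ$. So the counter of $\mathcal T_m$ is $\min(j,m+1)$ when sample $i+j$ is written, for $1\le j\le\ell$. Hence $\varphi_{i+j}=1$ if and only if $j\le m$. As this is a start row, we get $m<\ell$, and its bottom is $\mathrm{init}_\ell(m)$.

Follow the heirs of this row up to the first one that is not a step row. It exists, since some iterated heir is a start row. Its top is a configuration reachable from $\mathrm{init}_\ell(m)$, so it is not a start row. It is therefore a reset row, and its top is halting. So $\mathcal M$ halts on $m$ within width $\ell\le k$. ∎

Conversely, every small echo-free transducer that wins behaves enough like some $\mathcal T_m$ to be exploited.

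**Lemma 5.** *Let $N\ge1$, and suppose that $\mathcal M$ halts within width $\ell$ on every input $m<2N$. Then $\mathrm{mem}_I(W_{\mathcal M},k)>N$ for every $k\ge N\ell$.*

*Proof.* The assumption implies $\ell\ge2N$. Towards a contradiction, let an echo-free transducer with at most $N$ states win under $s_k$. After its first $k+1$ writes, it acts as a Mealy machine over $\Sigma_e$. On input $b$ in state $p$, it emits the *response* $\mathrm{out}(\mathrm{rd}(p,b))$ and moves to $\mathrm{wr}(\mathrm{rd}(p,b))$. The response to $y_t$ is $x_{t+k+1}$. The response to a finite message is the response to its last letter. We need two observations.

(a) *If $y_0\cdots y_t$ ends in $b^N$, then the response to $y_t$ has copy $b$.* After $N-1$ inputs $b$, the machine is on a cycle of $b$-transitions. If the input continues with $b^\omega$, the response to $y_t$ therefore recurs infinitely often. As (O1) fails, its copy is $b$.

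(b) *Among any $2N$ consecutive finite messages with symbol $\circ$, one has a response with flag $0$.* Otherwise, consider the states after $0,2,\dots,2N$ of these messages. Two of them coincide. Repeating the input between them forever yields an outcome satisfying (O2).

As $k\ge N\ell$, we can choose integers $\lambda_0,\lambda_1,\ldots\ge N$ with $\lambda_{i+\ell}=\lambda_i$ and $\lambda_0+\dots+\lambda_{\ell-1}=k$. For a sequence of symbols $\theta_0\theta_1\cdots$ to be determined, let
$$y=b_0^{\lambda_0}b_1^{\lambda_1}b_2^{\lambda_2}\cdots\qquad\text{with } b_i=(\theta_i,\ i\bmod 2).$$
The displayed segments are exactly the messages, and $t_{i+\ell}=t_i+k$. Message $i$ ends at position $t_{i+1}-1$, so the response to it is
$$x_{t_{i+1}+k}=x_{t_{i+\ell+1}},$$
which is sample $i+\ell+1$. By (a), we have $a_{i+\ell+1}=b_i$. Also, the flag $\varphi_{i+\ell+1}$ depends only on $\theta_0\cdots\theta_i$.

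We define $\theta_0\theta_1\cdots=\#c_0\#c_1\#c_2\cdots$ inductively, where each $c_r$ has length $\ell$ and $c_0=\circ^\ell$.

- If $c_r=\circ^\ell$, then the flags of the responses to its $\ell$ messages are already determined. By (b), they begin with $1^m0$ for some $m<2N$. Put $c_{r+1}=\mathrm{init}_\ell(m)$.
- If $c_r$ is a non-halting configuration, let $c_{r+1}$ be its successor.
- If $c_r$ is a halting configuration, put $c_{r+1}=\circ^\ell$.

Every computation started in this way halts within width $\ell$. So the sequence is well defined, and $c_r=\circ^\ell$ for infinitely many $r$.

From index $\ell+1$ on, the transcript alternates between separators and rows with top $c_r$ and bottom $c_{r+1}$. Infinitely many of them are start rows. From the same index on, $a_i$ and $a_{i+1}$ differ in their second component. Hence (O3) holds, a contradiction. ∎

**Theorem 4.** *Both of the following problems are $\Sigma^0_2$-complete. Given a deterministic parity automaton for $W$:*

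1. *Is there an echo-free transducer that wins $W$ under every $s_k$?*
2. *Is there an $N$ with $\mathrm{mem}_I(W,k)\le N$ for every $k$?*

*Hardness holds even for specifications such that Player $I$ wins $\Gamma_k(\overline W)$ for every $k$.*

*Proof.* It is decidable whether a given transducer wins under a given $s_k$. Form the finite product of the transducer, the pending word, and the automaton, and search for a reachable cycle whose largest color is odd. Hence it is also decidable whether $\mathrm{mem}_I(W,k)\le N$. Both problems thus have the form $\exists\forall$ over a decidable predicate.

For hardness, we use that the set of machines that fail to halt on some input is $\Sigma^0_2$-complete [12]. Suppose $\mathcal M$ does not halt on $m$. By Lemma 4, $\mathcal T_m$ wins $W_{\mathcal M}$ under every $s_k$, so both answers are positive. If $\mathcal M$ halts on every input, then $\mathrm{mem}_I(W_{\mathcal M},k)\to\infty$ by Lemma 5, so both answers are negative.

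Finally, by definition no machine halts on input $k$ within width $k$. By Lemma 4, $\mathcal T_k$ therefore wins $W_{\mathcal M}$ under $s_k$. So Player $I$ wins for every lookahead. ∎

By Theorem 1, controller wins each of these instances with a single transducer under all schedules. The same instances show that there is no computable gap between bounded and unbounded memory for Player $I$.

**Theorem 5.** *Let $f\colon\mathbb N\to\mathbb N$ be computable, nondecreasing, and unbounded. There is an ω-regular $W$ such that $\mathrm{mem}_I(W,k)$ is finite for all $k$, tends to infinity, and is at most $f(k)$ for all sufficiently large $k$.*

*Proof.* Let $F(m)$ be the least $k$ with $f(k)\ge(m+1)^2$. As $F$ is computable, there is a machine $\mathcal M$ that halts on every input $m$ and visits at least $F(m)$ cells. Let $W=W_{\mathcal M}$. As in the previous proof, $\mathrm{mem}_I(W,k)$ is finite and tends to infinity.

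Given $k$, put $m=\lfloor\sqrt{f(k)}\rfloor$. Then $k<F(m)$, so $\mathcal M$ does not halt on $m$ within width $k$. By Lemma 4, $\mathcal T_m$ wins under $s_k$. It has at most $|\Sigma_e|(\sqrt{f(k)}+2)$ states, which is at most $f(k)$ for large $k$. ∎

**Remark 2.** Controllers for all delays can be synthesized, but they cannot in general be verified. It is $\Pi^0_1$-complete whether a given transducer wins a given ω-regular $W$ under every $s_k$. Membership follows from the proof of Theorem 4. For hardness, let $\mathcal M$ erase its input and then run a given machine on the empty tape. By Lemmas 4 and 5, $\mathcal T_0$ wins $W_{\mathcal M}$ under every $s_k$ if and only if that machine does not halt.

## 6 Conclusion

If controller surely wins an ω-regular game under each constant delay, then one transducer of exponential size wins under all delays, constant or not, provided that no observation is lost or reordered. It needs neither a record of its pending actions nor a bound on their number.

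The correspondence of [5] between controller and Player $I$ does not preserve this property. Without seeing her own letters, Player $I$ may need a number of states linear in the lookahead, and it is undecidable whether bounded memory suffices.

Two questions remain open. The first is to close the gap between $2^{\Omega(n)}$ and $2^{O(n^2d)}$ in Theorems 1 and 2. The second is whether the problems of Theorem 4 are decidable when $W$ is a reachability condition. For safety conditions they are, since by Remark 1 both then amount to winning under every delay.
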